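\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\uad}{U_{ad}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{A Short Proof of Existence and Optimality Conditions for Semilinear Parabolic Control with an $L^1$ Bound at Each Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Casas and Kunisch studied a tracking problem for a semilinear parabolic equation under the constraint $\|u(t)\|_{L^1(\Omega)}\le\gamma$. The space dimension is two or three, the control cost is quadratic, and the nonlinearity has a derivative bounded from below but obeys no growth condition. They proved that a bounded optimal control exists and that local minimizers satisfy an optimality system with a bounded multiplier. We give a short proof under the same assumptions. An exact formula for the difference of two costs shows that cutting off the controls of a minimizing sequence at a fixed height does not increase their cost. No auxiliary control problem and no differentiability of the control-to-state map are needed. We also shorten the proofs of the second order conditions, and we obtain Lipschitz stability with respect to $\gamma$ when the second derivative of the cost is positive on the critical cone only.
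\end{abstract}

\section{Introduction}
\label{S1}

This paper concerns the problem
\[
\text{(P)}\quad \inf_{u\in\uad\cap L^\infty(Q)} J(u):=\frac12\int_Q(y_u-y_d)^2\dx\dt+\frac\kappa2\int_Qu^2\dx\dt ,
\]
with $\kappa>0$, $\gamma>0$, and
\[
\uad=\{u\in L^\infty(0,T;L^1(\Omega)):\|u(t)\|_{L^1(\Omega)}\le\gamma\text{ for a.a. }t\in(0,T)\}.
\]
The state $y_u$ is determined by
\begin{equation}
\frac{\partial y}{\partial t}+Ay+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega .
\label{state}
\end{equation}
Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $n\in\{2,3\}$, $0<T<\infty$, $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, and $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i}y)$.

The main theorem on (P) is due to Casas and Kunisch \cite[Theorem 3.1]{CK} and is restated as Theorem \ref{main} below. It says that (P) has a solution, and that every local minimizer satisfies an optimality system with a multiplier in $L^\infty(Q)$. Existence is the hard part. The cost bounds a minimizing sequence only in $L^2(Q)$. This bounds neither the controls nor the states in $L^\infty(Q)$, while nonlinearities such as $a(y)=e^y$ are allowed.

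The earlier approaches to this difficulty known to us pass through auxiliary control problems. In \cite{CK} the nonlinearity is replaced by a $C^1$ truncation. The new control-to-state map is shown to be differentiable on $L^2(Q)$, the new problem is solved, its optimality system is derived and estimated uniformly, and the truncation is then removed. Another approach adds box constraints and studies the resulting optimality systems as the box grows; see \cite{CMR}. Casas and Wachsmuth \cite{CW} treat the problem without control constraints in every dimension $n\ge2$. They solve the state equation for $L^2(Q)$ controls, find a minimizer in $L^2(Q)$, and prove that it is bounded by means of localized, penalized, box-constrained problems.

We work with (P) itself. Let $P_M(s)=\max\{-M,\min\{s,M\}\}$. For controls in a ball of $L^2(Q)$, the tracking term turns out to be Lipschitz continuous with respect to the $L^1(Q)$ norm. On the other hand, replacing $u$ by $P_Mu$ lowers the control cost by at least $\kappa M\|u-P_Mu\|_{L^1(Q)}$. Hence $J(P_Mu)\le J(u)$ once $\kappa M$ exceeds the Lipschitz constant. Since $P_M$ preserves $\uad$, there is a minimizing sequence bounded in $L^\infty(Q)$, and the direct method applies. The Lipschitz property is read off from an exact formula for $J(u)-J(v)$, which also gives the optimality system. The only results on partial differential equations that we quote are classical facts about linear equations.

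The formula uses an averaged adjoint state, a device known from shape optimization; see Sturm \cite{Sturm} and Laurain and Sturm \cite{LS}. Exact cost increments also underlie descent methods, for instance in \cite{CPSA}, and comparison with a truncated function is classical in the calculus of variations. Our contribution is to combine these ideas in Lemma \ref{cut}, which replaces the auxiliary problems.

Section \ref{S2} treats the state equation and the increment formula. The main theorem is proved in Sections \ref{S3} and \ref{S4}. The last two sections are not needed for it. Section \ref{S5} contains short proofs of the necessary and the sufficient second order conditions of \cite{CK}. Section \ref{S6} proves the Lipschitz stability theorem of \cite{CK} without generalized equations. It also gives a Lipschitz estimate under the sufficient second order condition alone, for which \cite{CK} has the H\"older exponent $1/2$. We do not revisit the results of \cite{CK} on extended critical cones or on convergence of minimizers without a rate.

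\section{Analysis of the state equation and of the cost}
\label{S2}

Our hypotheses are those of \cite{CK}. The coefficients $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic, $y_0\in L^\infty(\Omega)$, and
\[
a(\cdot,\cdot,0),\ y_d\in L^{\hat r}(0,T;L^{\hat p}(\Omega))\quad\text{with }\hat r,\hat p\ge2,\ \ \frac1{\hat r}+\frac n{2\hat p}<1 .
\]
The Carath\'eodory function $a$ is $C^2$ in $y$. There are constants $C_a$ and, for each $M>0$, $C_{a,M}$ such that for a.a. $(x,t)\in Q$
\begin{equation}
a_y(x,t,y)\ge C_a\ \ (y\in\mathbb R),\qquad |a_y(x,t,y)|,\,|a_{yy}(x,t,y)|\le C_{a,M}\ \ (|y|\le M).
\label{hyp}
\end{equation}
Moreover, $a_{yy}(x,t,\cdot)$ is uniformly continuous on bounded intervals, uniformly in $(x,t)$. We may take $C_a\le0$, and we omit the arguments $(x,t)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(Q)$. We put $X_r=L^r(0,T;L^2(\Omega))$, where always $\frac4{4-n}<r\le\infty$. The space $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ embeds continuously in $X_\infty$ and compactly in $L^2(Q)$.

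For $c\in L^\infty(Q)$, $f\in L^2(Q)$, and $z_0\in L^2(\Omega)$ consider the linear problem
\begin{equation}
\frac{\partial z}{\partial t}+Az+cz=f\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=z_0 .
\label{lin}
\end{equation}
We quote three facts, in which the constants may depend on $c$.
\begin{itemize}
\item[(L1)] There is a unique solution $z\in W(0,T)$. It depends continuously on $(f,z_0)$, and $z\ge0$ if $f,z_0\ge0$; see \cite[Chapter XVIII]{DL}.
\item[(L2)] If $q,p\in[2,\infty]$ and $\frac1q+\frac n{2p}<1$, then $\|z\|_\infty\le C(\|f\|_{L^q(0,T;L^p(\Omega))}+\|z_0\|_{L^\infty(\Omega)})$; see \cite[Theorem III.7.1]{LSU}.
\item[(L3)] If $f\in L^q(0,T;L^p(\Omega))$ with such $q,p$, and $z_0=0$, then $z\in C(\bar Q)\cap H^1(Q)$. See \cite[Theorem III.10.1]{LSU} for the continuity; $\partial_tz\in L^2(Q)$ is maximal regularity in Hilbert space \cite{dS}.
\end{itemize}
Note that (L2) applies to $f\in X_r$, and in particular to $f\in X_\infty$, because $n\le3$.

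Let $S_cf$ be the solution of \eqref{lin} with $z_0=0$. The adjoint $S_c^*$ of $S_c$ in $L^2(Q)$ maps $f$ to the solution of $-\partial_t\varphi+A^*\varphi+c\varphi=f$, $\varphi|_\Sigma=0$, $\varphi(T)=0$, where $A^*$ has the coefficients $a_{ji}$. By time reversal, (L1)--(L3) and the next lemma also hold for this problem.

\begin{lemma}
\label{unif}
If $c\in L^\infty(Q)$ and $c\ge C_a$, then the estimate in {\rm(L2)} and the estimate $\|z\|_{X_\infty}\le C(\|f\|+\|z_0\|_{L^2(\Omega)})$ hold with constants independent of $c$.
\end{lemma}

\begin{proof}
Let $w\ge0$ solve \eqref{lin} with $(C_a,|f|,|z_0|)$ in place of $(c,f,z_0)$. Then $w\pm z$ solves \eqref{lin} with coefficient $c$, source $|f|\pm f+(c-C_a)w\ge0$, and initial value $|z_0|\pm z_0\ge0$. Hence $|z|\le w$, and we apply (L1) and (L2) to $w$.
\end{proof}

The next result is standard; we include its proof for completeness.

\begin{theorem}
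\label{wellposed}
For $u\in X_r$, equation \eqref{state} has exactly one solution $y_u\in W(0,T)\cap L^\infty(Q)$, and
\begin{equation}
\|y_u\|_\infty\le C(1+\|u\|_{X_r}),\qquad \|y_u\|_{X_\infty}\le C(1+\|u\|).
\label{ybound}
\end{equation}
For $u,v\in X_r$ we have
\begin{equation}
y_u-y_v=S_{c_{u,v}}(u-v),\qquad c_{u,v}:=\int_0^1a_y\big(sy_u+(1-s)y_v\big)\ds\ge C_a .
\label{diff}
\end{equation}
\end{theorem}

\begin{proof}
With the globally Lipschitz function $a(P_My)$ in place of $a(y)$, Picard iteration gives a solution $y\in W(0,T)$. By \eqref{hyp}, $a(P_My)=a(0)+cy$ with $c\in L^\infty(Q)$ and $c\ge C_a$. Thus $y$ solves \eqref{lin} with $f=u-a(0)$, and Lemma \ref{unif} and superposition give \eqref{ybound} with $C$ independent of $M$. For large $M$, therefore, $P_My=y$ and $y$ solves \eqref{state}. Subtracting the equations of two bounded solutions gives \eqref{diff}, and with it uniqueness.
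\end{proof}

For $u,v\in X_r$ define the averaged adjoint state and the averaged gradient by
\[
\varphi_{u,v}=S_{c_{u,v}}^*\Big(\frac{y_u+y_v}2-y_d\Big),\qquad g(u,v)=\varphi_{u,v}+\kappa\,\frac{u+v}2 .
\]
The usual adjoint state of $u$ is $\varphi_u:=\varphi_{u,u}$.

\begin{lemma}
\label{increment}
There is a constant $C_0$ such that for all $u,v\in X_r$
\begin{align}
J(u)-J(v)&=(g(u,v),u-v),\label{incr}\\
\|\varphi_{u,v}\|_\infty&\le C_0(1+\|u\|+\|v\|).\label{phibound}
\end{align}
For $u,v,u',v'$ in a bounded subset of $X_r$, with $C$ depending on that set,
\begin{equation}
\|\varphi_{u,v}-\varphi_{u',v'}\|_\infty\le C(\|u-u'\|+\|v-v'\|).
\label{philip}
\end{equation}
\end{lemma}

\begin{proof}
The difference of the two tracking terms is $(\frac12(y_u+y_v)-y_d,\,y_u-y_v)$. By \eqref{diff} it equals $(\varphi_{u,v},u-v)$, which proves \eqref{incr}. Lemma \ref{unif} gives $\|\varphi_{u,v}\|_\infty\le C(1+\|y_u+y_v\|_{X_\infty})$, so \eqref{phibound} follows from \eqref{ybound}. Finally, subtracting the adjoint equations yields
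\[
\varphi_{u,v}-\varphi_{u',v'}=S^*_{c_{u,v}}\Big(\frac{y_u-y_{u'}+y_v-y_{v'}}2+(c_{u',v'}-c_{u,v})\varphi_{u',v'}\Big).
\]
By \eqref{hyp}, \eqref{ybound}, and \eqref{phibound}, the source is bounded pointwise by $C(|y_u-y_{u'}|+|y_v-y_{v'}|)$. Its $X_\infty$ norm is thus at most $C(\|u-u'\|+\|v-v'\|)$, by \eqref{diff} and Lemma \ref{unif}. The same lemma now gives \eqref{philip}.
\end{proof}

\section{Existence and first order conditions}
\label{S3}

Let $B_\varepsilon(\bar u)$ denote the closed ball of $X_r$ with center $\bar u$ and radius $\varepsilon$. As in \cite{CK}, a control $\bar u\in\uad\cap L^\infty(Q)$ is a local minimizer in the $X_r$ sense if it minimizes $J$ on $\uad\cap B_\varepsilon(\bar u)$ for some $\varepsilon>0$.

\begin{theorem}[Casas and Kunisch]
\label{main}
Under the hypotheses of Section \ref{S2}, problem {\rm(P)} has a solution. Let $\bar u$ be any local minimizer in the $X_r$ sense, $r>\frac4{4-n}$, and let $\bar y\in W(0,T)\cap L^\infty(Q)$ be its state. Then there are $\bar\varphi\in C(\bar Q)\cap H^1(Q)$ and $\bar\mu\in L^\infty(Q)$ with
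\begin{align}
&-\frac{\partial\bar\varphi}{\partial t}+A^*\bar\varphi+a_y(\bar y)\bar\varphi=\bar y-y_d\ \text{ in }Q,\quad \bar\varphi=0\ \text{ on }\Sigma,\quad\bar\varphi(T)=0,\label{adj}\\
&\int_Q\bar\mu(u-\bar u)\dx\dt\le0\quad\forall u\in\uad,\label{vi}\\
&\bar\varphi+\kappa\bar u+\bar\mu=0.\label{grad}
\end{align}
\end{theorem}

\begin{proof}
Existence is shown in Section \ref{S4}. Put $\bar\varphi=\varphi_{\bar u}$ and $\bar\mu=-g(\bar u,\bar u)$. Then \eqref{adj} and \eqref{grad} hold, $\bar\varphi$ has the stated regularity by (L3), and $\bar\mu$ is bounded. Let $u\in\uad\cap L^\infty(Q)$ and $u_s=\bar u+s(u-\bar u)$, which is admissible for $0<s\le1$. By \eqref{incr} and \eqref{philip}, as $s\searrow0$,
\[
0\le\frac{J(u_s)-J(\bar u)}s=(g(u_s,\bar u),u-\bar u)\longrightarrow-(\bar\mu,u-\bar u).
\]
For a general $u\in\uad$ we apply this to $P_ku$, which tends to $u$ in $L^1(Q)$.
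\end{proof}

We recall the consequences drawn in \cite[Section 3]{CK}, which are used in Sections \ref{S5} and \ref{S6}. Let $K_\gamma=\{v\in L^1(\Omega):\|v\|_{L^1(\Omega)}\le\gamma\}$, and let $\proj_\gamma$ be the $L^2(\Omega)$ projection onto $K_\gamma\cap L^2(\Omega)$.

\begin{corollary}
\label{structure}
Let $\bar u\in\uad\cap L^\infty(Q)$ satisfy \eqref{adj}--\eqref{grad}, and put $\lambda(t)=\|\bar\mu(t)\|_{L^\infty(\Omega)}$. Then, almost everywhere,
\begin{align}
&\bar\mu\bar u=\lambda|\bar u|,\qquad \lambda(t)\big(\gamma-\|\bar u(t)\|_{L^1(\Omega)}\big)=0,\label{compl}\\
&\bar u(t)=\proj_\gamma\Big(-\frac1\kappa\bar\varphi(t)\Big)=-\frac1\kappa\sign(\bar\varphi(t))\big(|\bar\varphi(t)|-\lambda(t)\big)^+ .\label{proj}
\end{align}
Moreover, $\bar u,\bar\mu\in H^1(Q)$.
\end{corollary}

\begin{proof}
Test \eqref{vi} with controls equal to $v\in K_\gamma$ on a measurable set of times and to $\bar u$ elsewhere. As $K_\gamma$ is separable, for a.a. $t$ we get $\int_\Omega\bar\mu(t)(v-\bar u(t))\dx\le0$ for all $v\in K_\gamma$. With \eqref{grad}, this is the first equality in \eqref{proj}. Taking the supremum over $v$, as is done for an $L^2$ ball in \cite[Lemma 3.2]{CK2}, gives
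\[
\gamma\lambda(t)\le\int_\Omega\bar\mu(t)\bar u(t)\dx\le\lambda(t)\|\bar u(t)\|_{L^1(\Omega)}\le\gamma\lambda(t),
\]
whence \eqref{compl}. So $-\bar\varphi=(\kappa|\bar u|+\lambda)\sign\bar u$ where $\bar u\ne0$, and $|\bar\varphi|\le\lambda$ where $\bar u=0$. This is the second formula in \eqref{proj}. It implies $|\nabla\bar u|\le|\nabla\bar\varphi|/\kappa$. Since $\proj_\gamma$ is nonexpansive, the first formula bounds the time difference quotients of $\bar u$ in $L^2$ by those of $\bar\varphi/\kappa$. Hence $\bar u\in H^1(Q)$, and $\bar\mu\in H^1(Q)$ by \eqref{grad}.
\end{proof}

\section{Proof of existence by cutting off the control}
\label{S4}

For $R\ge0$ put $M_R=C_0(1+2R)/\kappa$, with $C_0$ from \eqref{phibound}.

\begin{lemma}
\label{cut}
If $u\in X_r$, $\|u\|\le R$, and $M\ge M_R$, then
\[
J(P_Mu)+\frac\kappa2\|u-P_Mu\|^2\le J(u).
\]
\end{lemma}

\begin{proof}
Let $v=P_Mu$. Then $\|v\|\le R$, so $|\varphi_{u,v}|\le\kappa M$ by \eqref{phibound}. Also $v(u-v)=M|u-v|$. Therefore \eqref{incr} gives
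\[
J(u)-J(v)-\frac\kappa2\|u-v\|^2=\int_Q\big[\varphi_{u,v}(u-v)+\kappa M|u-v|\big]\dx\dt\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of existence in Theorem \ref{main}]
Since $0\in\uad$, there is a minimizing sequence with $J(u_k)\le J(0)$, and so $\|u_k\|\le R:=\sqrt{2J(0)/\kappa}$. Let $M=M_R$. The controls $P_Mu_k$ are admissible because $|P_Mu_k|\le|u_k|$, and they form a minimizing sequence by Lemma \ref{cut}. We may thus assume $|u_k|\le M$.

The set $\{u\in\uad:|u|\le M\}$ is convex, closed, and bounded in $L^2(Q)$, so a subsequence converges weakly to an element $\bar u$ of it. The coefficients $c_k=c_{u_k,\bar u}$ are bounded in $L^\infty(Q)$ by \eqref{hyp} and \eqref{ybound}. As $S_0$ is compact on $L^2(Q)$, we have $z_k:=S_0(u_k-\bar u)\to0$ in $L^2(Q)$. By \eqref{diff} and Lemma \ref{unif},
\[
y_{u_k}-y_{\bar u}=z_k-S_{c_k}(c_kz_k)\to0\quad\text{in }L^2(Q).
\]
Hence $J(\bar u)\le\liminf_kJ(u_k)$, and $\bar u$ solves (P).
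\end{proof}

The proof of Theorem \ref{main} is now complete.

\begin{remark}
With $R$ as above, Lemma \ref{cut} shows that every solution of {\rm(P)} satisfies $\|\bar u\|_\infty\le M_R$. This recovers the bound independent of $\gamma$ stated in \cite[Section 3]{CK}.
\end{remark}

\section{Second order conditions}
\label{S5}

For $u\in X_r$ and $v\in L^2(Q)$ set
\[
J'(u)v=(\varphi_u+\kappa u,v),\qquad
J''(u)v^2=\int_Q\big(1-a_{yy}(y_u)\varphi_u\big)(S_{a_y(y_u)}v)^2\dx\dt+\kappa\|v\|^2 .
\]
These are the expressions used in \cite{CK}. We need only the following property.

\begin{lemma}
\label{taylor}
For fixed $u\in X_r$ and $\|h\|_{X_r}\to0$,
\[
J(u+h)=J(u)+J'(u)h+\tfrac12J''(u)h^2+o(\|h\|^2).
\]
\end{lemma}

\begin{proof}
Let $z=y_{u+h}-y_u$ and $d=a_y(y_u)$. By \eqref{diff} and Lemma \ref{unif}, $\|z\|\le C\|h\|$ and $\|z\|_\infty\to0$. Taylor's formula gives $a(y_u+z)-a(y_u)=dz+\frac12bz^2$ with $b\to a_{yy}(y_u)$ in $L^\infty(Q)$. Hence $z=S_d(h-\frac12bz^2)$. It follows that $\|z-S_dh\|=o(\|h\|)$ and $(y_u-y_d,z)=(\varphi_u,h-\frac12bz^2)$. Thus
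\[
J(u+h)-J(u)=J'(u)h+\frac12\int_Q(1-b\varphi_u)z^2\dx\dt+\frac\kappa2\|h\|^2 .
\]
Replacing $b$ by $a_{yy}(y_u)$ and $z$ by $S_dh$ causes an error $o(\|h\|^2)$.
\end{proof}

Let $\bar u\in\uad\cap L^\infty(Q)$ satisfy \eqref{adj}--\eqref{grad}, and let $j=\|\cdot\|_{L^1(\Omega)}$. The directional derivative of $j$ is
\[
j'(u;v)=\int_{\{u\ne0\}}\sign(u)v\dx+\int_{\{u=0\}}|v|\dx .
\]
Put $I=\{t:j(\bar u(t))=\gamma\}$, $I^+=\{t\in I:\lambda(t)>0\}$, and
\[
T_{\bar u}=\{v\in L^2(Q):j'(\bar u(t);v(t))\le0\text{ a.e. in }I\},\qquad
C_{\bar u}=\{v\in T_{\bar u}:J'(\bar u)v=0\}.
\]
The cone $T_{\bar u}$ is convex and closed. By convexity of $j$, it contains $u-\bar u$ for all $u\in\uad\cap L^2(Q)$. From \eqref{grad} and \eqref{compl} we get
\[
J'(\bar u)v=-\int_{I^+}\lambda(t)j'(\bar u(t);v(t))\dt+\int_{\{\bar u=0\}}(\lambda|v|-\bar\mu v)\dx\dt .
\]
For $v\in T_{\bar u}$ both terms have nonnegative integrands, the sign included. So such a $v$ lies in $C_{\bar u}$ if and only if
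\begin{equation}
j'(\bar u(t);v(t))=0\ \text{ a.e. in }I^+\quad\text{and}\quad\bar\mu v=\lambda|v|\ \text{ a.e. in }\{\bar u=0\}.
\label{crit}
\end{equation}
In particular, $C_{\bar u}$ is the critical cone of \cite{CK}; compare \cite[Lemma 5.1]{CK}.

For the necessary condition we construct an admissible curve by suppressing sign changes and then rescaling at each time.

\begin{theorem}
\label{snc}
If $\bar u$ is a local minimizer in the $X_r$ sense, then $J''(\bar u)v^2\ge0$ for every $v\in C_{\bar u}$.
\end{theorem}

\begin{proof}
By \eqref{crit}, $v$ stays in $C_{\bar u}$ if we set it to zero at the times when $\|v(t)\|_{L^2(\Omega)}>k$. Since $J''(\bar u)$ is continuous on $L^2(Q)$, we may assume $v\in X_\infty$.

For $s>0$ let $v_s=v$ where $\bar u(\bar u+sv)\ge0$ and $v_s=0$ elsewhere, and put $w_s=\bar u+sv_s$. Then $|v_s|\le|v|$, and $v_s\to v$ pointwise as $s\searrow0$. As $\bar uw_s\ge0$, \eqref{compl} and \eqref{crit} give
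\begin{equation}
\bar\mu w_s=\lambda|w_s|,\qquad j(w_s(t))=j(\bar u(t))+s\,j'(\bar u(t);v_s(t)).
\label{ws}
\end{equation}
Let $m_s(t)=j(w_s(t))$ for $t\in I^+$, and $m_s(t)=\max\{\gamma,j(w_s(t))\}$ otherwise. By \eqref{ws}, $|m_s-\gamma|\le Cs$. Moreover, $(m_s(t)-\gamma)/s\to0$ for a.a. $t$. Indeed, $j'(\bar u(t);v_s(t))$ tends to $j'(\bar u(t);v(t))$, which is zero on $I^+$ and nonpositive on $I$, while for $t\notin I$ we have $m_s(t)=\gamma$ for small $s$.

For small $s$ put $u_s=\gamma w_s/m_s\in\uad$. The quotients
\[
h_s:=\frac{u_s-\bar u}s=\frac1{m_s}\Big(\gamma v_s-\frac{m_s-\gamma}s\,\bar u\Big)
\]
are bounded in $X_\infty$ and tend to $v$ in $L^2(Q)$ by dominated convergence. By \eqref{compl} and \eqref{ws},
\[
J'(\bar u)(u_s-\bar u)=-\int_{I^+}\lambda(t)\big[j(u_s(t))-\gamma\big]\dt=0 .
\]
Lemma \ref{taylor} now yields $0\le2s^{-2}[J(u_s)-J(\bar u)]=J''(\bar u)h_s^2+o(1)\to J''(\bar u)v^2$.
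\end{proof}

Sufficiency follows by the usual contradiction argument; compare \cite{CK,CT}.

\begin{theorem}
\label{ssc}
Let $\bar u\in\uad\cap L^\infty(Q)$ satisfy \eqref{adj}--\eqref{grad}, and let $J''(\bar u)v^2>0$ for all $v\in C_{\bar u}\setminus\{0\}$. Then for every $r\in(\frac4{4-n},\infty]$ there are $\delta,\varepsilon>0$ with
\begin{equation}
J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|^2\quad\forall u\in\uad\cap B_\varepsilon(\bar u).
\label{growth}
\end{equation}
\end{theorem}

\begin{proof}
Otherwise there are admissible $u_k=\bar u+s_kv_k\to\bar u$ in $X_r$ with $s_k>0$, $\|v_k\|=1$, and $J(u_k)<J(\bar u)+s_k^2/k$. We may assume $v_k\rightharpoonup v$ in $L^2(Q)$; then $v\in T_{\bar u}$ and $\|v\|\le1$. By Lemma \ref{taylor},
\[
s_k^{-1}J'(\bar u)v_k+\tfrac12J''(\bar u)v_k^2\le o(1).
\]
The first term is nonnegative by \eqref{vi}, and the second is bounded. Hence $J'(\bar u)v=0$, so that $v\in C_{\bar u}$, and $\limsup_kJ''(\bar u)v_k^2\le0$. But $S_{a_y(\bar y)}$ is compact, so
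\[
J''(\bar u)v_k^2\to J''(\bar u)v^2+\kappa(1-\|v\|^2).
\]
This limit is positive whether or not $v=0$, a contradiction.
\end{proof}

\section{Lipschitz stability with respect to $\gamma$}
\label{S6}

We now write (P$_\gamma$) and $U_\gamma$ for (P) and $\uad$, and fix $\bar\gamma>0$. As in \cite{CK}, we rescale the controls so that the admissible set does not move. We then use the known principle that, on a fixed set, quadratic growth bounds the displacement of a minimizer by the Lipschitz constant of the perturbation \cite[Proposition 4.32]{BS}. Here it amounts to the computation \eqref{key}.

\begin{theorem}
\label{stab}
Let $\bar u\in U_{\bar\gamma}\cap L^\infty(Q)$ satisfy \eqref{growth} for {\rm(P$_{\bar\gamma}$)} with some $r\in(\frac4{4-n},\infty)$. This holds under the assumptions of Theorem \ref{ssc}. Then there are $\bar\varepsilon\in(0,\bar\gamma)$ and $L$ such that, for $|\gamma-\bar\gamma|<\bar\varepsilon$, problem {\rm(P$_\gamma$)} has a local minimizer $u_\gamma$ in the $X_r$ sense with
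\begin{equation}
\|u_\gamma-\bar u\|_{X_\infty}\le L|\gamma-\bar\gamma| .
\label{lip}
\end{equation}
\end{theorem}

\begin{proof}
Throughout, $\theta=\gamma/\bar\gamma$ is close to $1$, and constants do not depend on it. The set $D=U_\gamma\cap B_{\varepsilon/2}(\bar u)$ contains $\theta\bar u$. Let $R$ bound the $L^2(Q)$ norm on $B_\varepsilon(\bar u)$, and put $M=\max\{M_R,\|\bar u\|_\infty\}$. Since $|P_Mu-\bar u|\le|u-\bar u|$, the map $P_M$ preserves $D$. The set $\{u\in D:|u|\le M\}$ is convex and closed in $L^2(Q)$. So the argument of Section \ref{S4} gives a minimizer $u_\gamma$ of $J$ on $D$ with $|u_\gamma|\le M$.

The control $w=u_\gamma/\theta$ lies in $U_{\bar\gamma}\cap B_\varepsilon(\bar u)$, and $J(\theta w)\le J(\theta\bar u)$. By \eqref{growth} and Lemma \ref{increment},
\begin{equation}
\begin{aligned}
\frac\delta2\|w-\bar u\|^2&\le[J(w)-J(\bar u)]-[J(\theta w)-J(\theta\bar u)]\\
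&=\big(g(w,\bar u)-\theta g(\theta w,\theta\bar u),\,w-\bar u\big)\le C|\theta-1|\,\|w-\bar u\| .
\end{aligned}
\label{key}
\end{equation}
Hence $\|u_\gamma-\bar u\|\le C|\theta-1|$. As $|u_\gamma|\le M$ and $r<\infty$, it follows that $u_\gamma\to\bar u$ in $X_r$. Thus $u_\gamma$ is interior to $B_{\varepsilon/2}(\bar u)$ and is a local minimizer of (P$_\gamma$).

Dividing \eqref{proj} for $u_\gamma$ by $\theta$ gives $w(t)=\proj_{\bar\gamma}(-\varphi_{u_\gamma}(t)/(\theta\kappa))$. We compare this with \eqref{proj} for $\bar u$ and use \eqref{phibound} and \eqref{philip}:
\[
\kappa\|w-\bar u\|_{X_\infty}\le\|\theta^{-1}\varphi_{u_\gamma}-\varphi_{\bar u}\|_{X_\infty}\le C|\theta-1| .
\]
Since $\|u_\gamma-w\|_\infty\le C|\theta-1|$, we obtain \eqref{lip}.
\end{proof}

\begin{remark}
Suppose that $\bar u$ satisfies \eqref{growth}, that $u_\gamma$ minimizes $J$ on $U_\gamma\cap B_\varepsilon(\bar u)$, and that $u_\gamma\to\bar u$ in $X_r$ as $\gamma\to\bar\gamma$. This is the setting of the H\"older estimate \cite[(6.4)]{CK}. Then \eqref{key} applies unchanged for $\gamma$ near $\bar\gamma$, and improves the exponent from $1/2$ to $1$.
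\end{remark}

With $r=\hat r$, the last result contains the Lipschitz stability theorem that concludes \cite[Section 6]{CK}. The assumption $y_0\in C_0(\Omega)$ made there is not needed.

\begin{corollary}
Let $\bar u$ be a local minimizer of {\rm(P$_{\bar\gamma}$)}, $r\in(\frac4{4-n},\infty]$, and $\rho>0$. Assume that $J''(u)v^2>0$ for all $u$ in the $X_r$ ball $B_\rho(\bar u)$ and all $v\in L^2(Q)\setminus\{0\}$. Then, for $\gamma$ near $\bar\gamma$, problem {\rm(P$_\gamma$)} has exactly one local minimizer $u_\gamma$ in $B_\rho(\bar u)$. It is interior to this ball and satisfies $\|u_\gamma-\bar u\|_{X_r}\le L|\gamma-\bar\gamma|$ with $L$ independent of $\gamma$.
\end{corollary}

\begin{proof}
Theorems \ref{main}, \ref{ssc}, and \ref{stab} give everything except uniqueness; if $r=\infty$, we apply the last two with any finite exponent. Suppose that $u_1\ne u_2$ are local minimizers of (P$_\gamma$) in the ball, and let $h=u_2-u_1$. The continuous function $f(s)=J(u_1+sh)$ on $[0,1]$ has local minima at both ends, so it attains its maximum at some $s\in(0,1)$. But for small $\sigma>0$ Lemma \ref{taylor} gives
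\[
f(s+\sigma)+f(s-\sigma)-2f(s)=\sigma^2J''(u_1+sh)h^2+o(\sigma^2)>0,
\]
a contradiction.
\end{proof}

\end{document}
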